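# Exponentially Many Service Area Reassignments in Optimal Total Variation Transport with Uniform Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

In semi-discrete transport with total variation penalties, one parameter weighs travel cost against supply–demand mismatch, and each of its values yields a partition into service areas. We show that the dependence on this parameter can be exponentially complicated even for uniform demand. The results hold for symmetric penalties and, more generally, whenever creating mass on one side costs at least as much as discarding it on the other.

For quadratic cost on the unit square, we construct instances with $2n+3$ depots, unequal capacities and polynomial bit size in which an open set of customers changes depot $2^n$ times. In the same setting, it is NP-hard to decide whether some parameter value in a given interval reproduces two observed assignments.

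On the unit cube in dimension at least three, with cost $|x-y|^p$ for any $p>0$, $p\ne1$, we obtain $2^{\lfloor M/4\rfloor-1}$ changes with $M$ depots of identical capacity. These depots lie outside the cube, and we do not bound their bit size. In contrast, the average customer changes depot at most $M$ times.

## 1 Introduction

Unbalanced optimal transport lets a planner leave demand unserved, or supply unused, at a price. Chung, Han, Li and Li [8] develop this model with total variation (TV) penalties and apply it to spatial resource allocation. For a demand density and $M$ depots, they reduce it to an optimization over $M$ weights, whose Laguerre cells describe the service areas. Their objective contains a coefficient $k$, to be set by the application, that measures the importance of travel relative to mismatch.

This reduction treats one value of $k$ at a time. A natural improvement would describe the service areas for all $k$ at once, or recover $k$ from observed assignments. There are reasons to expect this to be possible. As $k$ decreases, the load of each depot can only grow, so each depot fills up at most once. A planar power diagram has only $O(M)$ edges. With uniform demand, no complexity can be hidden in the density.

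We show that, in the worst case, neither improvement is available.

**Our Contributions.** All results assume uniform demand and the penalty condition (2) below.

- **An exponential path in the plane.** For quadratic cost and suitable unequal capacities, $2n+3$ depots in the unit square make an open set of customers alternate between two depots $2^n$ times (Theorem 3.1).
- **Hardness of calibration.** In the same setting, fitting the trade-off parameter, within a given interval, to two observed assignments is NP-hard (Theorem 3.2).
- **An exponential path with identical depots.** In dimension $d\ge3$, for every power cost other than the distance itself, exponentially many reassignments occur even when all capacities equal $1/M$. Here the depots are placed outside the demand region (Theorem 3.3).

We also show that customers with exponentially many reassignments must form an exponentially small set (Proposition 3.4).

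**Related Work.** Under (2), the model is the Lagrangian form of optimal partial transport [4, 10]. Semi-discrete unbalanced and partial transport are studied in [3, 13]. Algorithms that follow the whole solution path for discrete measures appear in [6, 15]. Exponentially long regularization paths are known for support vector machines [11] and the Lasso [14].

The closest lower bounds concern network flows. Zadeh [16] constructed networks that force exponentially many shortest augmenting paths. Disser and Skutella [9] encoded PARTITION in two slightly perturbed copies of such a network, and our hardness proof borrows this two-copy idea. These constructions choose arc costs freely and use exponentially different capacities.

Large capacity ratios are essential in the discrete problem. With $K$ unit customers and integer capacities, integrality allows at most $K$ breakpoints, so Theorem 3.3 has no analogue for the assignment problem. To our knowledge, no exponential bound or hardness result was known for uniform demand in fixed dimension.

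Our depots cluster at widely separated scales, which makes the cells arise by successive cuts. Related degenerations appear in the Knothe limit of [5] and in the hierarchical Laguerre tessellations studied in [2]. Proposition 3.4 adapts the acyclic exchange argument of Bansil and Kitagawa [1].

## 2 A parametric total variation transport problem

### 2.1 Background on semi-discrete total variation transport

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be a closed cube, and let $\mu_1$ be Lebesgue measure on $\Omega$. We use $|\cdot|$ also for volume and total mass. The depots form a set $X_2=\{y_1,\dots,y_M\}$ of distinct points of $\mathbb R^d$, with capacities $m_i>0$, and $\mu_2=\sum_i m_i\delta_{y_i}$. The cost is $c(x,y)=|x-y|^p$ with $p>0$.

Problem (2) of [8] minimizes

$$
\mathrm{ET}(\gamma)=\sum_{j=1}^2\Big(a_j|(\mu_j-\gamma_j)^+|+b_j|(\gamma_j-\mu_j)^+|\Big)+k\int c\,d\gamma \tag{1}
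$$

over finite nonnegative measures $\gamma$ on $\Omega\times X_2$, with marginals $\gamma_1,\gamma_2$. Throughout, the penalties are fixed nonnegative numbers with

$$
a_1+a_2>0,\qquad b_1\ge a_2,\qquad b_2\ge a_1. \tag{2}
$$

This includes the usual TV penalty, for which all four are equal. We vary $k>0$ and call $\lambda=(a_1+a_2)/k$ the *level*.

Write $c_i=c(\cdot,y_i)$, and give unserved demand the label $0$, with $c_0=0$ and $w_0=0$. For $w\in\mathbb R^M$ and $0\le i\le M$, define the cell

$$
S_i(w)=\{x\in\Omega:\ c_i(x)-w_i<c_j(x)-w_j\ \text{ for all } j\in\{0,\dots,M\}\setminus\{i\}\}.
$$

**Proposition 2.1 (Optimality conditions).** *For every $\lambda>0$ there is $w\in[0,\lambda]^M$ such that*

$$
|S_i(w)|\le m_i,\quad\text{with equality if }w_i<\lambda\qquad(1\le i\le M). \tag{3}
$$

*For any such $w$, the plan $\sum_{i\ge1}(\mu_1\llcorner S_i(w))\otimes\delta_{y_i}$ minimizes (1). Every minimizer agrees with it on $(\Omega\setminus X_2)\times X_2$.*

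We call $|S_i(w)|$ the *load* of depot $i$, and say that the depot is *full* if its load is $m_i$.

**Remark 2.1.** Conditions of this type are standard [3, 13]. We include a proof because the conditions stated in [8, Theorem 3.4] require, for finite costs, that all demand be served and every depot be exactly full. This is impossible when $|\mu_1|>|\mu_2|$.

### 2.2 The reassignment problem

**Definition 2.1.** Depot $y_i$ *serves* the customer $x\in\Omega$ at level $\lambda$ if the plan of Proposition 2.1 sends all demand in some neighborhood of $x$ to $y_i$. The *reassignment number* $N(x)$ is the supremum of the integers $N$ for which there are levels $\lambda_0<\dots<\lambda_N$ at which $x$ is served, by different depots at consecutive levels. We set $N(x)=0$ if $x$ is never served.

Every point of $S_i(w)$, $i\ge1$, is served by $y_i$. Being served by a given depot at a given level is an open condition on $x$, so ties play no role in our examples.

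## 3 Main theoretical results

Section 3.1 treats the plane, Section 3.2 treats identical depots, and Section 3.3 bounds the average behavior. The constructions are given in Section 4 and the proofs in Appendix A.

### 3.1 Exponential paths and calibration in the plane

**Theorem 3.1 (Exponential path).** *Let $\Omega$ be the unit square and $p=2$. For every $n\ge1$ there are $2n+3$ depots in $\Omega$, with rational coordinates and capacities of $O(n^3)$ bits, and levels $\lambda_0<\dots<\lambda_{2^n}$ at which a nonempty open set of customers is served alternately by two depots.*

Thus any method that lists the successive assignments of even one customer can need superpolynomial time. A long path might still have a short description that supports efficient searches. The next theorem excludes this for a basic query, unless P = NP.

**Theorem 3.2 (Hardness of calibration).** *Let $\Omega$ be the unit square and $p=2$. The following problem is NP-hard. The input consists of rational depots in $\Omega$, rational capacities, an interval $I$ with rational endpoints, rational points $x,x'\in\Omega$, and indices $i,i'$. The question is whether there is a level $\lambda\in I$ at which $y_i$ serves $x$ and $y_{i'}$ serves $x'$.*

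### 3.2 Exponential paths with identical depots

The planar instances use very different capacities. From dimension three on, this is unnecessary.

**Theorem 3.3 (Equal capacities).** *Let $\Omega$ be the unit cube in dimension $d\ge3$, let $p>0$ with $p\ne1$, and let $M\ge8$. Put $n=\lfloor M/4\rfloor-1$. There are $M$ depots in $\mathbb R^d$, each of capacity $1/M$, and levels $\lambda_0<\dots<\lambda_{2^n}$ at which a nonempty open set of customers is served alternately by two depots.*

The proof places the depots far outside $\Omega$ by a limiting argument, which gives no bound on their bit size.

### 3.3 The average customer

**Proposition 3.4 (Average number of reassignments).** *In the setting of Section 2, $\int_\Omega N(x)\,dx\le M|\Omega|$.*

In particular, at most a fraction $M2^{-n}$ of the demand can be reassigned $2^n$ times.

## 4 Explicit examples

Both examples repeat one operation. A region whose shape has a single free parameter is cut, and what remains again has a single free parameter. The new parameter is a two-to-one function of the old one.

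### 4.1 Nested needles in the plane

We work on $\Omega=[-8,8]^2$. Rescaling to the unit square divides all capacities and levels by $256$.

Given $t_1,\dots,t_n\in[0,1]$ and a small rational $\eta>0$, choose rationals $r_j>0$ with $|\log r_j+2t_j|\le\eta$. Put

$$
\sigma=\eta^{n+3},\qquad \theta_j=\sum_{i=1}^j\eta^ir_i,\qquad \ell_j(x)=x_2-\theta_jx_1\qquad(0\le j\le n).
$$

The instance has the following $2n+3$ depots.

| Depot | Location | Capacity |
|---|---|---|
| $y_0^\pm$ | $(0,\pm1)$ | $30$ |
| $y_j^\pm$, $1\le j\le n$ | $\pm\sigma^j(-\theta_j,1)$ | $2\eta^j(1-\eta)$ |
| $y_{n+1}$ | $(0,0)$ | $4\eta^{n+1}$ |

The two outer depots reach discs of radius $\sqrt\lambda$. The inner depots share a thin needle along the common chord, of half-length about $\sqrt{\lambda-1}$. Each inner pair in turn takes almost all of the current needle and leaves a much thinner, slightly tilted one.

The new needle stops either at the ends of the old one or at its long sides. Since areas are fixed, a longer needle is narrower. The half-length therefore changes approximately by $L\mapsto\min\{L,e^{2t_j}/L\}$. Its logarithm approximately follows the recursion

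$$
z_0=\tfrac12\log(\lambda-1),\qquad z_j=\min\{z_{j-1},\,2t_j-z_{j-1}\}. \tag{4}
$$

Lemma A.2 makes this precise.

### 4.2 Alternating creases in the cube

Let $\Omega=[-\frac12,\frac12]^{d-1}\times[0,1]$. Given nonzero vectors $\nu_0,\dots,\nu_{M-1}$ and $\tau\in(0,1)$, define the *peeling* $E_0(\tau),\dots,E_M(\tau)$ as follows. For $j<M$, the set $E_j$ is the intersection of $\Omega\setminus\bigcup_{i<j}E_i$ with a half-space $\{\nu_j\cdot x\le h_j\}$, where $h_j$ is chosen so that

$$
|E_0|=\tau/M,\qquad |E_1|=(1-\tau)/M,\qquad |E_j|=1/M\quad(j\ge2).
$$

The set $E_M$ is what remains. Lemma A.3 shows that, under one sign condition, optimal service areas approximate such a peeling, with $E_0$ unserved.

We choose the cuts so that, after every third one, the removed region lies below a V-shaped graph. Its crease is perpendicular alternately to the first and second coordinate axes. By symmetry, the position of each crease is an even function of the position of the previous one. This function is computed in Lemma A.4.

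## 5 Conclusion and future work

Each value of the trade-off parameter has a solution described by $M$ weights, yet the family of these solutions can oscillate exponentially often and can encode PARTITION. This holds for uniform demand and quadratic cost in the plane. Our bounds concern individual customers and do not rule out approximations that ignore a small amount of demand.

We leave open the case of equal capacities in the plane, the case $p=1$, and the exact worst-case growth rate of $N(x)$.

## A Proofs of assertions in Sections 2 and 3

### A.1 Auxiliary results

*Proof of Proposition 2.1.* For $i\ne j$, the function $c_i-c_j$ is real analytic and nonconstant on the connected set $\mathbb R^d\setminus X_2$. Its level sets are null, so the cells partition $\Omega$ up to a null set. Hence the concave function

$$
G(w)=\int_\Omega\min_{0\le i\le M}(c_i-w_i)\,dx+\sum_{i=1}^M m_iw_i
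$$

is differentiable, with $\partial_iG=m_i-|S_i(w)|$. This derivative is positive when $w_i=0$. Therefore every maximizer of $G$ on $[0,\lambda]^M$ satisfies (3).

Now let $w\in[0,\lambda]^M$ satisfy (3), and put

$$
\varphi_1=a_1+k\min_{0\le i\le M}(c_i-w_i),\qquad \varphi_2(y_i)=kw_i-a_1.
$$

Then $\varphi_1(x)+\varphi_2(y)\le kc(x,y)$, and (2) gives $-b_j\le\varphi_j\le a_j$. For every plan $\gamma$,

$$
\begin{aligned}
\mathrm{ET}(\gamma)-\sum_j\int\varphi_j\,d\mu_j
={}&\int(kc-\varphi_1-\varphi_2)\,d\gamma\\
&+\sum_j\int(a_j-\varphi_j)\,d(\mu_j-\gamma_j)^+
+\sum_j\int(b_j+\varphi_j)\,d(\gamma_j-\mu_j)^+ .
\end{aligned}
$$

All terms on the right are nonnegative, and all vanish for the stated plan. That plan is therefore optimal, and the terms vanish for every minimizer $\gamma$.

Off $X_2$ we have $\varphi_1>-a_2\ge-b_1$, so $\gamma_1\le\mu_1$ there. On $S_i$ with $i\ge1$ we have $\varphi_1<a_1$, so $\gamma_1\ge\mu_1$ there. Finally, the first term forces mass in $S_i$ to go to $y_i$, and forbids transport from $S_0$. ∎

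**Lemma A.1.** *Let $\lambda<\lambda'$. No depot has a smaller load at $\lambda'$ than at $\lambda$. If the total load increases by $\kappa$, then the customers whose labels at the two levels differ have volume at most $M\kappa$.*

*Proof.* Let $w,w'$ satisfy (3) at the two levels. Put $\Delta_i=w_i'-w_i$ and $\Delta=\lambda'-\lambda$. If $x\in S_i(w)\cap S_j(w')$ with $i\ne j$, adding the defining inequalities gives $\Delta_i<\Delta_j$. So demand moves only to labels with a larger increment.

The depots in $J=\{j:\Delta_j>\Delta\}$ have $w_j<\lambda$, so they are full at $\lambda$. No demand leaves $J$. Hence none enters, and these depots remain full. A depot with $\Delta_j=\Delta$ could lose demand only to $J$, so it loses none. A depot with $\Delta_j<\Delta$ has $w_j'<\lambda'$ and is full at $\lambda'$. This proves the first claim.

Order the $M+1$ labels by increment. Demand crosses each of the $M$ gaps in this order only upward. The amount crossing a gap is the net gain of the labels above it, which is at most $\kappa$. Every customer who changes label crosses at least one gap. ∎

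### A.2 Proof of Theorem 3.1

**Lemma A.2 (Folding).** *There is an absolute constant $C\ge10$ with the following property. In the instance of Section 4.1, suppose that $\delta:=C(n+1)\eta\le1/10$. Let $\lambda\in[2,9]$, define $z_j$ by (4), and let $|\zeta|\le1$. Then the customer $x^\zeta=(0,\eta^{n+1}e^{-\zeta})$ is served by $y_{n+1}$ if $z_n<\zeta-\delta$, and by $y_n^+$ if $z_n>\zeta+\delta$.*

*Proof.* All constants in $O(\eta)$ are absolute and independent of $C$. Since $t_j\ge0$, we have $|z_j|\le|z_{j-1}|$, so $e^{|z_j|}\le\sqrt8$. Also $0\le\theta_j\le2\eta$.

**Step 1: the weights.** The function $G$ is concave and invariant under exchanging all $y_j^+$ with $y_j^-$. We may therefore take weights satisfying (3) with $w_j^+=w_j^-$.

Each service area lies within distance $3$ of its depot, and hence in the disc $B$ of radius $4$ about the origin. As $9\pi<30$, the outer depots are not full, so $w_0^\pm=\lambda$.

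If an inner depot had weight $\lambda$, the inner depots together would serve the whole disc of radius $1/4$ about the origin. Its area exceeds their total capacity $4\eta$. Thus all inner depots are full.

**Step 2: the nested regions.** For $0\le j\le n$ put

$$
u_j(x)=\max_\pm\big(|x|^2-|x-y_j^\pm|^2+w_j^\pm\big)=2\sigma^j|\ell_j(x)|+u_j(0).
$$

Put also $u_{n+1}=w_{n+1}$ and $U_j=\max_{l>j}u_l$. Up to a null set, the depots of index greater than $j$ serve the closed set

$$
P_j=\{x:\ U_j(x)\ge\max(|x|^2,u_0(x),\dots,u_j(x))\}.
$$

By Step 1, $|P_j|=4\eta^{j+1}$. Define $H_j=(U_j-u_j(0))/(2\sigma^j)$ and $P_{-1}=\{|x|^2\le U_0\}\subset B$. Then

$$
P_j=P_{j-1}\cap\{|\ell_j|\le H_j\}\qquad(0\le j\le n). \tag{5}
$$

The function $H_j$ is $2\sigma$-Lipschitz. With $h_j=H_j(0)$ and $\rho=\eta^{n+2}$, it follows that $|H_j-h_j|\le\rho$ on $B$.

**Step 3: their shapes.** Let $\delta_j=C(j+1)\eta$ and

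$$
K_j=\{|x_1|\le e^{z_j},\ |\ell_j(x)|\le\eta^{j+1}e^{-z_j}\}.
$$

We prove by induction on $j\geq 0$ that

$$
e^{-\delta_j}K_j\subset P_j\subset e^{\delta_j}K_j. \tag{6}
$$

First we claim that, for some $\varepsilon=\delta_{j-1}+O(\eta)$, every $x$ in the band $|\ell_j(x)|\le5\eta^{j+1}$ satisfies

$$
|x_1|\le e^{z_j-\varepsilon}\ \Longrightarrow\ x\in P_{j-1}\ \Longrightarrow\ |x_1|\le e^{z_j+\varepsilon}. \tag{7}
$$

For $j=0$, note that $U_0=\lambda-1+2H_0$. Since $P_0$ is nonempty, $h_0\ge-\rho$. Since $P_0$ has area $4\eta$ and contains $\{|x|\le1,\ |x_2|\le h_0-\rho\}$, we have $h_0-\rho\le2\eta$. Thus $U_0=e^{2z_0}+O(\eta)$ on $B$, which gives (7).

For $j\ge1$, the identity $\ell_{j-1}=\ell_j+\eta^jr_jx_1$ shows that, in the band,

$$
\big|\eta^{-j}|\ell_{j-1}(x)|-r_j|x_1|\big|\le5\eta.
$$

The two inequalities defining $e^{\pm\delta_{j-1}}K_{j-1}$ therefore become

$$
|x_1|\le e^{z_{j-1}\pm\delta_{j-1}},\qquad |x_1|\le e^{2t_j-z_{j-1}\pm\delta_{j-1}+O(\eta)}.
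$$

The induction hypothesis and (4) give (7). Taking $C$ large ensures $\varepsilon\le\delta_j\le1/10$.

We now use the area of $P_j$. By (5) and (7),

$$
4\eta^{j+1}\ge4e^{z_j-\varepsilon}\min\{h_j-\rho,\ 5\eta^{j+1}\}.
$$

Because $5e^{z_j-\varepsilon}>1$, this yields $h_j-\rho\le\eta^{j+1}e^{-z_j+\varepsilon}$. In particular $h_j+\rho\le5\eta^{j+1}$, so $P_j$ lies in the band. Then (5) and (7) also give

$$
4\eta^{j+1}\le4e^{z_j+\varepsilon}(h_j+\rho).
$$

Since $\rho\le\eta^{j+2}$, on $B$ the function $H_j$ lies between the two numbers $\eta^{j+1}e^{-z_j\pm(\varepsilon+O(\eta))}$. Together with (5) and (7), this proves (6) for a sufficiently large absolute $C$.

**Step 4: the customer.** By (6), $x^\zeta$ is interior to $P_{n-1}$. If $z_n<\zeta-\delta$, it is also interior to $P_n$, which is served by $y_{n+1}$. If $z_n>\zeta+\delta$, it has a neighborhood in $(P_{n-1}\setminus P_n)\cap\{\ell_n>0\}$, which is served by $y_n^+$. ∎

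*Proof of Theorem 3.1.* Take $t_j=2^{-j}$. For $z_0\in[0,1]$, recursion (4) gives $z_n=\operatorname{dist}(z_0,2^{1-n}\mathbb Z)$. Consider the levels

$$
\lambda_l=1+\exp(2l\,2^{-n})\in[2,9],\qquad 0\le l\le2^n.
$$

At $\lambda_l$, the value $z_n$ is $0$ for even $l$ and $2^{-n}$ for odd $l$.

Take $e^{-\zeta}=1-2^{-n-1}$, so that $\frac12\le2^n\zeta<\frac23$. Let $\eta$ be the largest power of $1/2$ with $\delta\le2^{-n}/10$. By Lemma A.2, $x^\zeta$ is served alternately by $y_{n+1}$ and $y_n^+$. There are finitely many levels, so the same holds on a neighborhood of $x^\zeta$.

The numbers $\eta$ and $r_j$ need only $O(n)$ bits, so all coordinates and capacities have $O(n^3)$ bits. ∎

### A.3 Proof of Theorem 3.2

*Proof.* We reduce from PARTITION, which is NP-complete [12]: given positive integers $s_1,\dots,s_q$, decide whether $\sum_j\pm s_j=0$ for some choice of signs.

Call a positive vector $g\in\mathbb R^q$ *admissible* if $\sum_jg_j\le\frac12$ and $g_j\ge\sum_{l>j}g_l$ for all $j$. For such $g$, put

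$$
n=q+1,\qquad t_1=\tfrac12,\qquad t_{j+1}=t_j-g_j,\qquad Z(g)=\Big\{\tfrac12+\sum_j\pm g_j\Big\}\subset[0,1].
$$

By (4), the numbers $v_j=t_j-z_j$ satisfy $v_1=|z_0-\frac12|$ and $v_{j+1}=|v_j-g_j|$. For a finite symmetric set $E\subset[-a,a]$ and any real $v$,

$$
\operatorname{dist}\big(v,(E+a)\cup(E-a)\big)=\operatorname{dist}\big(\big||v|-a\big|,E\big).
$$

Applying this identity $q$ times gives

$$
z_n=t_n-\operatorname{dist}(z_0,Z(g)). \tag{8}
$$

Set $\varepsilon=3^{-q}/(4\sum_js_j)$, $g_j=3^{-j}$ and $g_j'=3^{-j}+\varepsilon s_j$. Both vectors are admissible. Distinct sign choices give points of $Z(g)$ at distance at least $2\cdot3^{-q}$. Passing from $g$ to $g'$ moves each point by $\varepsilon\sum_j\pm s_j$, which has absolute value at most $3^{-q}/4$. Hence $Z(g)$ and $Z(g')$ intersect if a partition exists, and are at distance at least $\varepsilon$ otherwise.

Build the instance of Section 4.1 for $g$, with $\delta\le\varepsilon/16$. Choose $\zeta$ within $\varepsilon/16$ of $t_n-\varepsilon/4$, with $e^{-\zeta}$ rational. By (8) and Lemma A.2, for $\lambda\in[2,9]$:

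- $y_n^+$ serves $x^\zeta$ if $\operatorname{dist}(z_0,Z(g))<\varepsilon/8$;
- $y_n^+$ does not serve $x^\zeta$ if $\operatorname{dist}(z_0,Z(g))>3\varepsilon/8$.

Do the same for $g'$, and center the two instances at $(-4,0)$ and $(4,0)$. For $\lambda\le9$, their depots reach disjoint open discs in $[-8,8]^2$. Their weights therefore satisfy (3) for the combined instance, and the two conclusions above remain valid in each copy.

Ask whether some $\lambda\in[2,9]$ assigns both customers to their respective depots $y_n^+$. If a partition exists, a common point $z_0$ of $Z(g)$ and $Z(g')$ provides such a level. Conversely, such a level forces $\operatorname{dist}(Z(g),Z(g'))\le3\varepsilon/4$, so a partition exists.

The construction uses rational arithmetic and polynomially many digits of exponentials, which can be computed in polynomial time [7]. Rescaling to the unit square completes the reduction. ∎

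### A.4 Proof of Theorem 3.3

We first show that peelings are realized by optimal plans.

**Lemma A.3 (Realization).** *Suppose that $(p-1)\,\nu_0\cdot\nu_1<0$. Let $T\subset(0,1)$ be finite. Suppose that, for each $\tau\in T$, the point $x^\circ$ is interior to $E_{i(\tau)}(\tau)$, where $i(\tau)\ge1$. Then there are $M$ depots of capacity $1/M$ and levels $\lambda(\tau)$, strictly decreasing in $\tau\in T$, such that $y_{i(\tau)}$ serves $x^\circ$ at level $\lambda(\tau)$.*

*Proof.* Let $\omega=\nu_0/|\nu_0|$ and $A=I+(p-2)\omega\omega^{\mathsf T}$. This matrix is invertible because $p\ne1$. For large $D$, put

$$
y_j=D\omega-D^{-j}A^{-1}\nu_j\quad(1\le j<M),\qquad y_M=D\omega.
$$

All $o(1)$ terms refer to $D\to\infty$ and are uniform on $\Omega$. For $y$ within bounded distance of $D\omega$,

$$
\nabla_yc=-\nabla_xc=pD^{p-1}(\omega+o(1)),\qquad \nabla_y\nabla_xc=-pD^{p-2}(A+o(1)).
$$

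Consequently there are constants $\beta_j=\beta_j(D)>0$ such that

$$
\nabla(c_j-c_l)=\beta_j(\nu_j+o(1))\qquad(0\le j<l\le M). \tag{9}
$$

Since $A\omega=(p-1)\omega$, we also have, for $l\ge2$ and large $D$,

$$
c_1-c_l=pD^{p-2}\Big(-\frac{\omega\cdot\nu_1}{p-1}+o(1)\Big)>0. \tag{10}
$$

**The levels.** Fix $\tau\in T$. Apply Proposition 2.1 with the capacity of $y_1$ temporarily reduced to $(1-\tau)/M$, at a level exceeding the maximum of $c$ on $\Omega\times X_2$. No weight can equal this level, since then all demand would be served, exceeding the total capacity. We obtain weights $w$ with $|S_j(w)|=|E_j(\tau)|$ for all $j$.

Evaluating (10) at a point of $S_1(w)$ gives $w_1-w_l>c_1-c_l>0$ for $l\ge2$. Thus $w$ satisfies (3) for the original equal capacities at the level $\lambda(\tau)=w_1$. The total load is $1-\tau/M$. By Proposition 2.1 and Lemma A.1, $\lambda(\tau)$ is strictly decreasing in $\tau$.

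**Convergence of the cells.** We show by induction on $j$ that $|S_j\triangle E_j|\to0$. By (9), $\nu_j\cdot(x-x')\le o(1)$ whenever $x\in S_j$ and $x'\in S_l$ with $l>j$. Put $h=\sup_{x\in S_j}\nu_j\cdot x$. By the induction hypothesis, $S_j$ then differs in volume $o(1)$ from

$$
\Big(\Omega\setminus\bigcup_{i<j}E_i\Big)\cap\{\nu_j\cdot x\le h\}.
$$

These sets are nested in $h$, the set $E_j$ is one of them, and $|S_j|=|E_j|$. This proves the claim for $j<M$. The case $j=M$ follows by taking complements.

**The customer.** Let $i=i(\tau)$, and choose $r>0$ with $B(x^\circ,2r)\subset E_i$. For large $D$, the cell $S_i$ meets every ball $B(x^\circ\pm r\nu_j/|\nu_j|,\,r/2)$.

For $l>i$, take $x\in S_i$ in the ball displaced in direction $\nu_i$. For $l<i$, take $x\in S_i$ in the ball displaced in direction $-\nu_l$. In either case, (9) gives

$$
(c_i-c_l)(x^\circ)<(c_i-c_l)(x)<w_i-w_l.
$$

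Hence $x^\circ\in S_i$. As $T$ is finite, one value of $D$ works for all $\tau\in T$. ∎

From now on we write points of $\Omega$ as $(\xi,x_d)$ and use the height $v=Mx_d\in[0,M]$. In the coordinates $(\xi,v)$, each capacity equals $1$. A *cut of slope* $s\in\mathbb R^{d-1}$ uses the direction $\nu=(-s,M)$, and removes what remains below a plane $v=s\cdot\xi+h$.

For $|z|<\frac12$ define

$$
\phi_z(u)=5\big(|u-z|-z^2-\tfrac14\big),\qquad |u|\le\tfrac12.
$$

Direct integration gives

$$
\int\phi_z\,du=0,\qquad V(z):=\int\phi_z^2\,du=25\Big(\frac1{48}+\frac{z^2}2-z^4\Big).
$$

Let $t^*=(9+\sqrt{71/3})/2\approx6.93$. For $(t,z)$ near $(t^*,0)$, define $F_t(z)>-\frac12$ by

$$
5\big(F_t(z)+\tfrac12\big)^2=3+\frac t2-\sqrt{4t-V(z)}. \tag{11}
$$

Since $t^*$ solves $t^2-9t+43/3=0$, we have $F_{t^*}(0)=0$. Near $(t^*,0)$, the function $F$ is smooth, even in $z$, and strictly increasing in $|z|$. It is also strictly increasing in $t$, because $\sqrt{4t^*-V(0)}>4$.

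**Lemma A.4 (One stage).** *Let $(t,z)$ be sufficiently close to $(t^*,0)$, and let $b$ be affine. Suppose that the removed region is $\{v\le b(\xi)+\phi_z(\xi_1)\}$. Make two cuts of slope $\nabla b+te_2$ and then one of slope $\nabla b+(t-10)e_2$, each of volume $1$. The removed region becomes*

$$
\{v\le b(\xi)+3+(t-5)\xi_2+\phi_{z'}(\xi_2)\},\qquad z'=F_t(z),
$$

*provided both graphs have heights in $[0,M]$. The same holds with $\xi_1$ and $\xi_2$ exchanged.*

*Proof.* Subtract $b$ from all heights. The proposed new graph is the maximum of

$$
L^+(\xi_2)=3+t\xi_2-5(z'+\tfrac12)^2,\qquad L^-(\xi_2)=3+(t-10)\xi_2-5(z'-\tfrac12)^2.
$$

At $(t,z)=(t^*,0)$ we have $|\phi_z|\le\frac54$, $L^+(-\frac12)<-\frac54$, and $\max(L^+,L^-)\ge\frac74$. So, for nearby parameters, the new graph is strictly above the old one. Moreover, $L^+$ crosses the old graph on every segment parallel to the $\xi_2$-axis.

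The volume above the old graph and below $L^+$ is therefore

$$
\frac1{2t}\int\big(L^+(\tfrac12)-\phi_z(\xi_1)\big)^2d\xi_1=\frac{L^+(\frac12)^2+V(z)}{2t}=2,
$$

by (11). Thus $L^+$ is the plane of the second cut. The volume between the old and new graphs is $3$, so $L^-$ is the plane of the third cut. ∎

*Proof of Theorem 3.3.* **The first crease.** Take $\nu_0=(\alpha e_1,1)$, with $\alpha=M$ if $p>1$ and $\alpha=1$ if $p<1$. Let cuts $1$ and $2$ have slopes $t_0e_1$ and $(t_0-10)e_1$, where $t_0$ is close to $9/2$. Then $\nu_0\cdot\nu_1=M-\alpha t_0$ has the sign required by Lemma A.3.

For $(t_0,\tau)$ near $(9/2,0)$, define $z_0>-\frac12$ by

$$
5(z_0+\tfrac12)^2=2+\frac{t_0}2-\sqrt{2t_0(1-\tau)}. \tag{12}
$$

We claim that, for $\tau>0$,

$$
E_0\cup E_1\cup E_2=\{v\le2+(t_0-5)\xi_1+\phi_{z_0}(\xi_1)\}.
$$

At $(9/2,0)$ we have $z_0=0$, this graph has height at least $3/4$, and its increasing affine piece is negative at $\xi_1=-\frac12$. As $\tau\to0$, the set $E_0$ shrinks to $\{\xi_1=-\frac12,\ v=0\}$. For nearby parameters, $E_0$ therefore lies below the graph and above its increasing piece.

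By (12), the part of $\Omega$ below the increasing piece has volume $1-\tau$, so it is $E_1$. The region below the whole graph has volume $2$. What is left of it has volume $1$ and is $E_2$. This proves the claim.

Both partial derivatives of $z_0(t_0,\tau)$ are positive at $(9/2,0)$. We can therefore fix $t_0$ slightly below $9/2$ so that $z_0$ vanishes at a small positive $\tau$. For small $\varepsilon_0>0$, the map $\tau\mapsto z_0$ then takes an interval in $(0,1)$ increasingly onto $[-\varepsilon_0,\varepsilon_0]$.

**Doubling.** Fix $\underline t<t^*$ close to $t^*$. Shrink $\varepsilon_0\le1/20$ so that $F_{\underline t}(\varepsilon_0)<0$, and so that Lemma A.4 applies and $|\partial_zF|\le1$ on $[\underline t,t^*]\times[-\varepsilon_0,\varepsilon_0]$.

Given $\varepsilon_{j-1}\in(0,\varepsilon_0]$, the sum $F_t(0)+F_t(\varepsilon_{j-1})$ is negative at $\underline t$ and positive at $t^*$. Choose $t_j$ where it vanishes, and put $\varepsilon_j=F_{t_j}(\varepsilon_{j-1})$. Then $0<\varepsilon_j\le\varepsilon_{j-1}$, and $F_{t_j}$ maps each half of $[-\varepsilon_{j-1},\varepsilon_{j-1}]$ homeomorphically onto $[-\varepsilon_j,\varepsilon_j]$.

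Apply Lemma A.4 with $t_1,\dots,t_n$, alternating the two coordinates. Stage $j$ produces $E_{3j},E_{3j+1},E_{3j+2}$ and a crease at $z_j=F_{t_j}(z_{j-1})$. The affine parts $b$, and hence all cut directions, do not depend on $\tau$.

The initial affine part is at most $5/2$, each stage raises its maximum by at most $4$, and $\phi_{z_j}\le3/2$. All graphs thus have height at most $4n+4\le M$, as required. Choose the remaining cut directions arbitrarily.

By induction, there is a set $T$ of $2^n+1$ values of $\tau$ at which $z_n$ alternates between $\varepsilon_n$ and $-\varepsilon_n$.

**The customer.** Use the notation of Lemma A.4 for the last stage, with heights measured from $b$. Let $x^\circ$ have $\xi_2=-1/10$, all other $\xi$-coordinates zero, and height $v^\circ=\frac74-\frac{t_n}{10}$. This point does not depend on $\tau$ and lies strictly above the old graph. Moreover,

$$
L^+(-\tfrac1{10})=v^\circ-5z_n(1+z_n),\qquad L^-(-\tfrac1{10})=v^\circ+1+5z_n(1-z_n).
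$$

The plane of the first cut of the stage lies at least $1$ below $L^+$, since the second cut removes volume $1$ over a base of measure $1$. Hence $x^\circ$ is interior to $E_{3n+1}$ when $z_n=-\varepsilon_n$, and interior to $E_{3n+2}$ when $z_n=\varepsilon_n$.

Lemma A.3 now gives $M$ depots of capacity $1/M$ and $2^n+1$ ordered levels at which $x^\circ$ is served alternately by $y_{3n+1}$ and $y_{3n+2}$. The same holds on a neighborhood of $x^\circ$. ∎
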